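# A Necessary and Sufficient Condition for Fast Warm-Start Mixing of Hit-and-Run on General Regions

Claude

*Autonomous unpublished manuscript*

Hit-and-run on an enclosing box can be run on any bounded region, but little is known about its speed without convexity. We characterize the regions on which it needs only polynomially many trial points from a warm start. We assume uniform directions, dimension $d\ge3$, and a box that leaves a margin around the region, and we allow a cap on the number of trials per line. The criterion involves a single function, the expected length $m(y)$ of the intersection of the region with a random line through a point $y$ of space. The sampler is fast if and only if $m$ is not too small on most of the region and no surface that splits the region has small area under the weight $m^2$. The condition is also sufficient for the accelerated variation of the sampler.

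We further prove polynomial warm-start mixing under an $L^p$ Poincaré inequality together with either a volume growth bound or a bounded moment of $1/m$ of order $q>p$. For $1\le p\le2$ this threshold is exact: at $q=p$, every algorithm based on membership tests needs exponentially many of them in the worst case.

Categories and Subject Descriptors: G.3 [**Probability and Statistics**]

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Hit-and-run algorithm, nonconvex sampling, isoperimetry, query complexity

## 1. INTRODUCTION

Hit-and-run [Smith 1984] samples from a region $S\subset\Re^d$ by drawing a random line through the current point and moving to a uniform point on the part of that line inside $S$. Its convergence requires almost nothing of $S$. Its speed, however, is well understood only when $S$ is convex [Lovász 1999; Lovász and Vempala 2006; Chen and Eldan 2022; Zhang 2026].

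Kiatsupaibul, Smith, and Zabinsky [2011] studied the form in which the method is run on general regions, where trial points are drawn on a chord of an enclosing box until one falls in $S$. They bounded the cost of an iteration through the expected reciprocal length of the line set, evaluated this bound for unions of convex bodies, and proposed an acceleration based on the shrinking procedure of Neal [2003]. For nonconvex $S$, the number of iterations enters their complexity bound as an undetermined factor.

Some sufficient conditions for efficient nonconvex sampling are known. Abbasi-Yadkori et al. [2017] analyze hit-and-run on bi-Lipschitz, measure-preserving images of convex sets under a curvature assumption. Chandrasekaran et al. [2010] sample star-shaped bodies with a large kernel. The closest result is that of Vempala and Wibisono [2026], who show that a different algorithm, In-and-Out, is efficient from a warm start under a Poincaré inequality and a volume growth condition. None of these conditions can characterize hit-and-run, because it can jump across gaps in $S$.

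In this article we give a characterization. The relevant isoperimetric problem is posed on the whole space, with weight $m^2$, where $m(y)$ is the mean length of the line set through $y$. The resulting constant controls the flow of the sampler from both sides, within a factor of order $d$ times a logarithm, for every measurable region (Proposition 3.5). This yields the criterion in Theorem 3.6 and Corollary 3.7. Necessity is proved for the algorithm without shrinking, and sufficiency for both versions.

We then show that both versions mix in polynomial time from a warm start on the whole class of Vempala and Wibisono. On that class, In-and-Out retains a much smaller polynomial and a stronger error guarantee. We also replace volume growth by a moment condition on the line set, and we show that the order of the moment cannot be lowered for any algorithm.

## 2. HIT-AND-RUN WITH A BOX AND THE MEAN CHORD FUNCTION

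Let $d\ge3$. Let $S$ be a measurable set of volume $V>0$ inside a box $B$ of diameter $R$, and let $\mu$ be the uniform distribution on $S$. Write $\lambda_d$ for volume, $\lambda$ for length, $D$ for the unit ball, and $s_d$ for the area of $\partial D$. Let $b$ be the infimum of the lengths of the chords of $B$ that meet $S$. For example, $R/b\le2\sqrt d$ if $B$ is a cube and $S$ lies in the concentric cube of half the side.

Fix a cap $J\in\{1,2,\dots,\infty\}$. When $J=\infty$ we assume that $S$ is open, and the following are then the two samplers of Kiatsupaibul et al. [2011].

**Algorithm 2.1 (Hit-and-Run on a Box).**

*Step 1.* Draw $\Theta$ uniformly from $\partial D$. Let $I$ be the chord of $B$ through $X_n$ in direction $\Theta$.

*Step 2.* Draw a trial point $Y$ uniformly from $I$.

*Step 3.* If $Y\in S$, set $X_{n+1}=Y$. If $Y$ is the $J$th rejected point on this line, set $X_{n+1}=X_n$. Otherwise return to Step 2.

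**Algorithm 2.2 (Accelerated Hit-and-Run on a Box).** Proceed as above, but after each rejection cut $I$ at $Y$ and keep the part containing $X_n$.

Each trial costs one membership test. A start is *$M$-warm* if its density with respect to $\mu$ is at most $M$. Distances between distributions are in total variation, and $0<\epsilon\le1/2$ throughout.

Let $S_{y,\theta}$ be the intersection of $S$ with the line through $y$ in direction $\theta$. For every $y\in\Re^d$, whether or not it lies in $S$, define the *mean chord function*

$$m(y)=\mathbb E\,\lambda(S_{y,\Theta})=\int_S k(y-x)\,dx,\qquad k(z)=\frac{2}{s_d|z|^{d-1}}.$$

The second expression follows from polar coordinates. Note that $0<m\le R$. Define

$$\tau(\epsilon)=\inf\Big\{\int_A m\,d\mu:\ \mu(A)\ge\epsilon\Big\},$$

$$\psi(\epsilon)=\inf\Big\{\frac1V\int_{\Re^d}|\nabla g|\,m^2\,dy:\ g\in C^1(\Re^d),\ \mu(g\le0)\ge\epsilon,\ \mu(g\ge1)\ge\epsilon\Big\},$$

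$$H(\epsilon)=\frac{R}{\min\{\tau(\epsilon),\psi(\epsilon)\}}\ \ge1 .$$

The quantity $\psi(\epsilon)$ is the functional form of the least weighted area $V^{-1}\int_\Sigma m^2$ of a surface $\Sigma$ that leaves a fraction $\epsilon$ of $S$ on each side.

The quantity $\tau$ is already controlled by the estimates of Kiatsupaibul et al. For $X\sim\mu$, the Cauchy–Schwarz and Jensen inequalities give

$$\tau(\epsilon)\ \ge\ \frac{\epsilon^2}{\mathbb E[1/m(X)]}\ \ge\ \frac{\epsilon^2}{\mathbb E[1/\lambda(S_{X,\Theta})]}.$$

## 3. ANALYSIS OF THE COMPLEXITY

For measurable $A\subset S$, write $A'=S\setminus A$ and define the *flow*

$$\varphi(A)=\frac1V\int_A\int_{A'}k(x-x')\,dx'\,dx,\qquad \Phi(\epsilon)=\inf\{\varphi(A):\epsilon\le\mu(A)\le1-\epsilon\}.$$

Since $S$ is bounded, $0<\Phi(\epsilon)\le R$. We first relate $\Phi$ to the running time. The main work is then to compare $\Phi$ with $R/H$.

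### 3.1 Bounds in Terms of the Flow

**Lemma 3.1.** *For either algorithm and any cap, the transition operator $Q$ is self-adjoint and positive semidefinite on $L^2(\mu)$, and $Q(x,dy)\ge R^{-1}k(x-y)\,dy$ on $S$. For Algorithm 2.1, also $Q(x,dy)\le(J/b)\,k(x-y)\,dy$ on $S\setminus\{x\}$.*

Positivity results of this kind appear in Rudolf and Ullrich [2013] and Hasenpflug et al. [2025].

*Proof.* By Fubini's theorem, it suffices to work on one line, with length measure on its intersection with $S$. Averaging over directions turns a density bound $c$ on lines into the bound $c\,k(x-y)$.

In Algorithm 2.1, let $\pi$ be the acceptance probability of one trial on this line. The kernel is a mixture of the identity and an independent uniform draw, so it is symmetric and positive semidefinite. The draw has weight $1-(1-\pi)^J\le J\pi$, so it contributes a density of at most $J/b$.

In Algorithm 2.2, consider a history of rejected points and retained intervals $I_1\supset\dots\supset I_i$. From the starting point $x$, its density is $\mathbf 1_{I_i}(x)\prod_{l<i}\lambda(I_l)^{-1}$. The next trial has density $\mathbf 1_{I_i}(y)/\lambda(I_i)$. Thus the moves have a density of the form $\int\mathbf 1_I(x)\mathbf 1_I(y)\,d\nu(I)$ with $\nu\ge0$, which is symmetric and positive semidefinite. Staying in place adds multiplication by a nonnegative function.

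In both algorithms, the first trial alone has density at least $1/R$. □

The next result is a variant of the conductance bound of Lovász and Simonovits [1993], in which small sets are discarded.

**Proposition 3.2.**

*(i) From an $M$-warm start, either algorithm, with any cap, is within $\epsilon$ of $\mu$ after $n$ iterations whenever*

$$n\ \ge\ \frac{MR^2}{4\epsilon^2\,\Phi(\epsilon/2M)^2}.$$

*(ii) Started uniformly in $A$, Algorithm 2.1, with any cap, leaves $A$ during its first $T$ trials with probability at most $T^2\varphi(A)/(b\mu(A))$.*

*Proof.* (i) Let $Mf_0$ be the initial density and put $f=Q^nf_0$. Then $0\le f\le1$ and $\|f_0\|_2^2\le1/M$. Let $(X,X')$ be one step of the stationary chain. Since $t^{2n}(1-t)\le1/(2n+1)$ on $[0,1]$, Lemma 3.1 gives

$$\mathbb E|f(X)-f(X')|^2=2\langle f_0,Q^{2n}(1-Q)f_0\rangle\le\frac1{Mn}.$$

With $A_t=\{f>t\}$, it follows that

$$\int_0^1\varphi(A_t)\,dt=\frac1{2V}\iint_{S\times S}|f(x)-f(x')|\,k(x-x')\,dx\,dx'\le\frac{R}{2\sqrt{Mn}}.$$

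Let $\eta=\epsilon/2M$. Every $A$ satisfies $\min\{\mu(A),\mu(A')\}\le\eta+\varphi(A)/(2\Phi(\eta))$. Apply this to $A_t$ and integrate over $t$. The left side becomes $\|f-c\|_1$, where $c$ is a median of $f$. The distance to $\mu$ is therefore

$$\frac M2\|f-\mu(f)\|_1\le M\|f-c\|_1\le M\eta+\frac{R\sqrt M}{4\Phi(\eta)\sqrt n}\le\epsilon .$$

(ii) Replacing the cap by $\min\{J,T\}$ does not change the first $T$ trials, and these occupy at most $T$ iterations. In the stationary chain with this cap, each iteration passes from $A$ to $A'$ with probability at most $T\varphi(A)/b$. Sum over the iterations and condition on $X_0\in A$. □

### 3.2 Comparison of the Flow with Weighted Area

Let $Z$ be a standard normal vector, let $\gamma_\sigma$ be the density of $\sigma Z$, and put $\kappa=\frac12\mathbb E|Z|^{-1}$. For any $F\ge0$, the substitution $t=\sigma|Z|$ gives

$$\int_0^\infty\mathbb E\,F(\sigma Z)\,d\sigma=\kappa\int Fk,\qquad \int_0^\infty\mathbb E\big[|Z|F(\sigma Z)\big]\,d\sigma=\frac12\int Fk.\tag{1}$$

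In particular, $\kappa k=\int_0^\infty\gamma_\sigma\,d\sigma$. We also use $\mathbb E|Z|^{-2}=1/(d-2)$ and $d^{-1/2}\le\mathbb E|Z|^{-1}\le1$.

The first lemma explains the weight $m^2$. We replace each jump by a random arc, using a form of the Gaussian rotation of Maurey and Pisier [Pisier 1986]. Seen from a point of the arc, the two endpoints become independent, and each contributes a factor $m$.

**Lemma 3.3.** *For every $g\in C^1(\Re^d)$,*

$$\iint_{S\times S}|g(x)-g(x')|\,k(x-x')\,dx\,dx'\ \le\ \int_{\Re^d}|\nabla g|\,m^2\,dy.$$

*Proof.* By (1), the left side equals

$$\frac1\kappa\int_0^\infty\!\!\int\mathbb E\big[\mathbf 1_S(x)\mathbf 1_S(x+\sigma Z)\,|g(x+\sigma Z)-g(x)|\big]\,dx\,d\sigma .$$

Let $Z'$ be an independent copy of $Z$. For $0\le\omega\le\pi/2$, put

$$\xi=Z\sin\omega+Z'\cos\omega,\quad \xi'=Z\cos\omega-Z'\sin\omega,\quad s=\sigma\sin\omega,\quad t=\sigma\cos\omega .$$

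For each $\omega$, the vectors $\xi$ and $\xi'$ are independent and standard normal. The arc $y(\omega)=x+s\xi$ runs from $x$ to $x+\sigma Z$, and

$$x=y-s\xi,\qquad x+\sigma Z=y+t\xi',\qquad \frac{dy}{d\omega}=\sigma(\xi\cos\omega+\xi'\sin\omega).$$

Bound the increment of $g$ by $\int_0^{\pi/2}|\nabla g(y)|\,\sigma(|\xi|+|\xi'|)\,d\omega$. Translate the variable $x$ to $y$, and use $\sigma\,d\sigma\,d\omega=ds\,dt$. The resulting bound is

$$\frac1\kappa\int|\nabla g(y)|\int_0^\infty\!\!\int_0^\infty\mathbb E\big[(|\xi|+|\xi'|)\mathbf 1_S(y-s\xi)\mathbf 1_S(y+t\xi')\big]\,ds\,dt\,dy .$$

By independence and (1), the inner double integral equals $2\cdot\frac12m(y)\cdot\kappa m(y)$. □

For the reverse comparison we smooth a set of small flow, in the spirit of Ledoux's [1994] proof of Buser's inequality. For $u>0$, put

$$k_u(z)=\frac{2}{s_d\max\{|z|,u\}^{d-1}},\qquad m_u=k_u*\mathbf 1_S .$$

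We have $k_u\le k$ and $\int(k-k_u)\le2u$. Hence

$$0\le m-m_u\le2u,\qquad \int(m-m_u)^2\,dy\le4u^2V.\tag{2}$$

Given $A\subset S$ with $0<\mu(A)<1$, define

$$a=k_u*\mathbf 1_A,\qquad a'=k_u*\mathbf 1_{A'},\qquad g_A=\frac{a}{a+a'}=\frac a{m_u}.$$

The kernel $k_u$ is Lipschitz, its gradient is continuous off a sphere, and $|\nabla k_u|\le(d/u)k_u$. Thus $g_A\in C^1(\Re^d)$ and

$$|\nabla g_A|\le\frac{a'|\nabla a|+a|\nabla a'|}{m_u^2}\le\frac{2d}{u}\,g_A(1-g_A)\le\frac d{2u}.\tag{3}$$

Moreover,

$$\int_Aa'\,d\mu\le\varphi(A),\qquad\int_{A'}a\,d\mu\le\varphi(A).\tag{4}$$

**Lemma 3.4.** *For $0<|z|\le R$,*

$$(k*|\nabla k_u|)(z)\le4d\,\log(1+9R/u)\,k(z).$$

*Proof.* Let $v=u/\sqrt{2d}$. A change of variable gives

$$\int_v^\infty\gamma_t(z)\,\frac{dt}t=\frac{\mathbb P(|Z|<|z|/v)}{s_d|z|^d}.$$

For $|z|>u$, the probability is at least $1/2$ by Markov's inequality. Since $|\nabla k_u(z)|=2(d-1)/(s_d|z|^d)$ for $|z|>u$, and the gradient vanishes for $|z|<u$, we obtain $|\nabla k_u|\le4d\int_v^\infty\gamma_t\,dt/t$.

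Use $\gamma_s*\gamma_t=\gamma_{\sqrt{s^2+t^2}}$ and polar coordinates in $(s,t)$. Then

$$k*|\nabla k_u|\le\frac{4d}\kappa\int_v^\infty\gamma_\sigma\int_0^{\arccos(v/\sigma)}\frac{d\omega}{\cos\omega}\,d\sigma\le\frac{4d}\kappa\int_0^\infty\gamma_\sigma\log\Big(1+\frac{2\sigma}v\Big)d\sigma .$$

For fixed $z$, the measure $\gamma_\sigma(z)\,d\sigma/(\kappa k(z))$ is a probability distribution. The substitution $\rho=|z|/\sigma$ shows that its mean is

$$|z|\,\frac{\mathbb E|Z|^{-2}}{\mathbb E|Z|^{-1}}\le\frac{R\sqrt d}{d-2}.$$

Apply Jensen's inequality, noting that $2\sqrt2\,d/(d-2)<9$. □

**Proposition 3.5.** *For every measurable $S\subset B$ of positive volume,*

$$H(\epsilon)\ \le\ \frac R{\Phi(\epsilon)}\ \le\ 120\,d\,H(\epsilon/2)\,\log\big(600\,d\,H(\epsilon/2)\big).$$

*Proof.* We have $\varphi(A)\le\int_Am\,d\mu$. Taking sets with $\mu(A)=\epsilon$ gives $\Phi(\epsilon)\le\tau(\epsilon)$. If $g$ is admissible for $\psi(\epsilon)$, then every set $S\cap\{g>t\}$ with $0<t<1$ has flow at least $\Phi(\epsilon)$. Integrating over $t$ and applying Lemma 3.3 gives $2\Phi(\epsilon)\le\psi(\epsilon)$. This proves the first inequality.

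For the second, let $\epsilon\le\mu(A)\le1-\epsilon$ and write $\varphi=\varphi(A)$. Take $u=\varphi$ and $\Lambda=\log(1+9R/\varphi)>1$. Lemma 3.4 gives

$$\int a'|\nabla a|\,dy\le\int_A\int_{A'}(k*|\nabla k_u|)(x-x')\,dx'\,dx\le4d\Lambda\varphi V,$$

and the same bound holds with $a$ and $a'$ exchanged. Since $m^2\le2m_u^2+2(m-m_u)^2$, inequalities (2) and (3) yield

$$\frac1V\int|\nabla g_A|\,m^2\,dy\le16d\Lambda\varphi+4du\le20d\Lambda\varphi.\tag{5}$$

It remains to check that $g_A$ separates the region. Let $A_1=A\cap\{g_A<2/3\}$ and $A_2=A'\cap\{g_A>1/3\}$. We have $m\le3a'+2u$ on $A_1$ and $m\le3a+2u$ on $A_2$. By (4), $\int_{A_i}m\,d\mu\le5\varphi$ for $i=1,2$.

If either set has measure at least $\epsilon/2$, then $\tau(\epsilon/2)\le5\varphi$. Otherwise $3g_A-1$ is admissible for $\psi(\epsilon/2)$, and (5) gives $\psi(\epsilon/2)\le60d\Lambda\varphi$. In both cases, with $x=R/\varphi$ and $H=H(\epsilon/2)$,

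$$x\le60\,dH\log(1+9x).$$

Since $\log(1+9x)\le3\sqrt x$, we get $\sqrt x\le180\,dH$, and hence $1+9x\le(600\,dH)^2$. Substitute this in the last display and take the supremum over $A$. □

### 3.3 The Bounds on the Complexity

**Theorem 3.6.** *Let $d\ge3$, and let $S\subset B$ be any measurable set of positive volume.*

*(i) From an $M$-warm start, either algorithm, with any cap, is within $\epsilon$ of $\mu$ after*

$$N=\Big\lceil3600\,M\epsilon^{-2}\big(dH\log(600\,dH)\big)^2\Big\rceil$$

*iterations, where $H=H(\epsilon/4M)$.*

*(ii) There is a set $A$ with $\epsilon\le\mu(A)\le1/2$ such that Algorithm 2.1, with any cap and started uniformly in $A$, remains in $A$ with probability at least $3/4$ throughout its first*

$$T=\Big\lfloor\big(\epsilon\,b\,H(\epsilon)/8R\big)^{1/2}\Big\rfloor$$

*trials.*

*Proof.* Part (i) combines Propositions 3.2(i) and 3.5. For (ii), use $\varphi(A)=\varphi(A')$ to choose $A$ with $\epsilon\le\mu(A)\le1/2$ and $\varphi(A)\le2\Phi(\epsilon)\le2R/H(\epsilon)$. Then apply Proposition 3.2(ii). □

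**Corollary 3.7.** *For a family of regions and boxes with $R/b$ bounded by a polynomial in $d$, the following are equivalent.*

*(a) $H(\epsilon)$ is bounded by a polynomial in $d$ and $1/\epsilon$.*

*(b) With a suitable cap and number of iterations, Algorithm 2.1 comes within $\epsilon$ of $\mu$ from every $M$-warm start, using an expected number of trials polynomial in $d$, $M$ and $1/\epsilon$.*

*Under (a), every polynomially bounded cap works, for both algorithms.*

*Proof.* Under (a), at most $JN$ trials are needed. Conversely, apply (b) with accuracy $1/8$ to the $(1/\epsilon)$-warm start in Theorem 3.6(ii). The run ends outside $A$ with probability at least $3/8$, so it uses more than $T$ trials with probability at least $1/8$. Its expected cost is therefore at least $\frac18(\epsilon bH(\epsilon)/8R)^{1/2}$, which implies (a). □

Warmness is preserved by the chain. For Algorithm 2.1 without a cap, Proposition 3.1 of Kiatsupaibul et al. [2011] therefore bounds the expected total number of trials by

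$$ET_\epsilon\le N\,M\,R\;\mathbb E\big[1/\lambda(S_{X,\Theta})\big],\qquad X\sim\mu.\tag{6}$$

The criterion can be checked even when $S$ is badly disconnected.

**Corollary 3.8.** *Let $U\supset S$ be a bounded measurable set such that $\inf_c\int_U|g-c|\le P\int_U|\nabla g|$ for all $g\in C^1(\Re^d)$. If $m\ge t$ on $U$, then*

$$H(\epsilon)\le\frac R{\epsilon t}\max\Big\{1,\frac Pt\Big\}.$$

*Proof.* Clearly $\tau(\epsilon)\ge\epsilon t$. An admissible $g$ has $\int_U|g-c|\ge\epsilon V$ for every $c$, so $\psi(\epsilon)\ge\epsilon t^2/P$. □

For example, if $S$ fills at least a fraction $\alpha$ of every ball of radius $\rho$ centered in $U$, one may take $t=2\alpha\rho/d$. Nothing else is required of $S$.

### 3.4 Computation of the Bound under a Poincaré Inequality

For $p\ge1$, say that $S$ satisfies an *$L^p$ Poincaré inequality with constant $P$* if

$$\|g-\mu(g)\|_{L^p(\mu)}\le P\,\|\nabla g\|_{L^p(\mu)}\qquad\text{for all }g\in C^1(\Re^d).\tag{7}$$

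The case $p=1$ is Cheeger's isoperimetric inequality, and $p=2$ is the usual Poincaré inequality. The functions $g_A$ turn (7) into a bound on the flow.

**Proposition 3.9.** *Under (7), for all $u,t>0$,*

$$\Phi(\epsilon)\ge\frac t2\left[\Big(\frac{\epsilon}{2(1+dP/u)}\Big)^p-\mu(m_u<t)\right].$$

*Proof.* Let $\epsilon\le\mu(A)\le1-\epsilon$, and put $\Delta=|\mathbf 1_A-g_A|$ on $S$. By (3), $|\nabla g_A|\le(2d/u)\Delta$ on $S$. Hence

$$\epsilon\le\|\mathbf 1_A-\mu(A)\|_1\le2\|\Delta\|_1+\|g_A-\mu(g_A)\|_p\le2(1+dP/u)\|\Delta\|_p .$$

By (4), $\int\Delta\,m_u\,d\mu\le2\varphi(A)$. Since $\Delta\le1$, it follows that $\|\Delta\|_p^p\le\mu(m_u<t)+2\varphi(A)/t$. □

Define the moments

$$\mathcal M_q=\mathbb E\big[(R/m(X))^q\big],\qquad X\sim\mu.$$

By Jensen's inequality, $\mathcal M_q\le\mathbb E[(R/\lambda(S_{X,\Theta}))^q]$. At $q=1$, the right side is the bound of Kiatsupaibul et al. on the cost of one iteration. A higher moment controls the number of iterations.

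**Corollary 3.10.** *Assume (7), let $q>p$, and put $\delta=\big(\epsilon/(2+2dP/R)\big)^p$. Then*

$$\Phi(\epsilon)\ge\frac{R\delta}4\Big(\frac{\delta}{2\cdot3^q\mathcal M_q}\Big)^{(p+1)/(q-p)}.$$

*For fixed $q>p$, both algorithms therefore mix from an $M$-warm start in a number of iterations polynomial in $d$, $P/R$, $\mathcal M_q$, $M$ and $1/\epsilon$.*

*Proof.* Put $x=(\delta/(2\cdot3^q\mathcal M_q))^{1/(q-p)}\le1$, and take $u=t=xR$ in Proposition 3.9. The first term in brackets is at least $\delta x^p$. By (2), the second is at most

$$\mu(m<3xR)\le3^q\mathcal M_q\,x^q=\delta x^p/2.$$

The last assertion follows from Proposition 3.2(i). □

**Corollary 3.11.** *Assume (7), and suppose that $\lambda_d(S+uD)\le\alpha V$ for some $u>0$. Then*

$$\Phi(\epsilon)\ge\frac u{16\alpha d}\Big(\frac\epsilon{2(1+dP/u)}\Big)^{2p}.$$

*Both algorithms therefore mix from an $M$-warm start in a number of iterations polynomial in $d$, $\alpha$, $P/u$, $R/u$, $M$ and $1/\epsilon$.*

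*Proof.* We begin with the use of volume growth made by Vempala and Wibisono [2026]. Let $W,W'$ be independent and uniform on $uD$, and put $\ell(y)=\mathbb P(y+W\in S)$. The point $X+W$ has density $\ell/V$, supported on $S+uD$. Hence $\mathbb P(\ell(X+W)<\eta)\le\alpha\eta$.

Put $\ell_2(x)=\mathbb E\,\ell(x+W)$. If $\ell_2(x)<\eta/2$, then $\ell(x+W)<\eta$ with probability at least $1/2$. Thus $\mu(\ell_2<\eta/2)\le2\alpha\eta$.

The density of $W+W'$ is radially nonincreasing and at most $1/\lambda_d(uD)$. At $z$ it is therefore at most

$$\frac{d}{s_d\max\{|z|,u\}^d}\le\frac d{2u}\,k_u(z).$$

So $\ell_2\le(d/2u)m_u$, and $\mu(m_u<t)\le2\alpha dt/u$. In Proposition 3.9, choose $t$ so that this bound is half of the first term in brackets. □

The condition of Vempala and Wibisono is $\lambda_d(S+uD)\le\alpha_0(1+\beta u)^dV$ for all $u$. It gives $\alpha=e\alpha_0$ at $u=1/(\beta d)$.

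Now let $S$ be a finite union of open convex bodies $S_i$, each containing a ball of radius $r$, and put $K=\sum_i\lambda_d(S_i)/V$. Dilating each body about the center of its ball gives $\alpha=eK$ at $u=r/d$. Proposition 3.3 of Kiatsupaibul et al. bounds the stationary cost of an iteration by $KdR/2r$. Hence, under (7), their complexity $ET_\epsilon$ from an $M$-warm start is polynomial in $d$, $K$, $R/r$, $P/r$, $M$ and $1/\epsilon$.

## 4. A STUDY OF THE CRITICAL MOMENT

We now show that the restriction $q>p$ in Corollary 3.10 cannot be removed, whatever the algorithm. Below, $c$ and $C$ denote positive absolute constants.

**Theorem 4.1.** *Let $1\le p\le2$ and $d\ge6$. There is a family of open regions in a common box, with $1\le R\le3\sqrt d$ and a common 2-warm start, that has the following properties.*

*(i) Each region satisfies (7) with $P\le Cd^3$, and has $\mathcal M_p\le Cd^6$.*

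*(ii) Each region has $\mathcal M_q\le Cd^6\,2^{7d(q-p)}$ for every $q>p$.*

*(iii) For every randomized algorithm that makes fewer than $2^{d-5}$ membership tests, there is a region in the family on which its output is at distance more than $1/3$ from $\mu$.*

*Proof.* The regions consist of two rooms joined by passages that branch repeatedly toward a thin slab. The position of the passages on the far side is hidden.

*Construction.* Put $n=d-1$ and $L=11d$. For $0\le j\le L$, let $w_j=2^{-1-j(p-1)/n}$, so that $c\le w_j\le1/2$. For $\beta\in\{0,1\}$, let

$$I_j^\beta=\bigcup_{l=0}^{2^j-1}\Big(2^{-j}(l+\beta/2),\ 2^{-j}(l+\beta/2+w_j)\Big).$$

The sets $I_j^0$ and $I_j^1$ are disjoint. Each occupies a fraction $w_j$ of every dyadic interval of length $2^{-j}$.

For a pattern $\xi\in\{0,1\}^n$, and for $1\le j\le L$ and $0\le i\le n$, define the *door*

$$F_{j,i}=\prod_{l\le i}I_j^{\xi_l}\times\prod_{l>i}I_{j-1}^{\xi_l}.$$

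Its area lies between $2^{-n-j(p-1)}$ and twice that number, and $F_{j,n}=F_{j+1,0}$. For $i\ge1$, let $G_{j,i}$ be $F_{j,i}$ with its $i$th factor replaced by $(0,1)$. It contains both $F_{j,i-1}$ and $F_{j,i}$.

The *tower* with pattern $\xi$ is a stack of open prisms along an additional axis. It begins with a *room* of thickness 1 and cross-section $F_{1,0}$. This is followed, in lexicographic order, by the *layers* $(j,i)$ for $1\le j\le L$ and $1\le i\le n$. Layer $(j,i)$ has thickness $2^{-j}/n$ and cross-section $G_{j,i}$.

The region $S_\xi$ consists of the tower with pattern $0$, then a *slab* of thickness $2^{-L}$ and cross-section $(0,1)^n$, and then the tower with pattern $\xi$ in reverse order. Consecutive prisms are joined by including their common door. The region is open and lies in $B=(0,4)\times(0,1)^n$, so $R\le3\sqrt d$.

Each room has volume $2^{-n}$, and each layer $(j,i)$ has volume at most $C2^{-n-jp}/n$. Consequently

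$$2^{-n}\le V\le C2^{-n},\qquad\mu(\text{layer }(j,i))\le C2^{-jp}/n,\qquad\mu(\text{slab})\le2^{-10d}.$$

*Moments.* One room alone contributes at least $2\cdot2^{-n}/(s_dR^{d-1})$ to $m$ at every point of $B$. Since $s_d\le d(2\pi e/d)^{d/2}$, this gives

$$m\ge2^{-5d}\quad\text{on }B.\tag{8}$$

Next, let $X$ be uniform in a rectangular box $E\subset S_\xi$ whose sides are all at least $s$, and put $\sigma=s/d$. For $x\in E$, the probability $\mathbb P(x+tZ\in E)$ is nonincreasing in $t$. By (1) and $\kappa\le1/2$,

$$m(x)\ge2\sigma\,\mathbb P(x+\sigma Z\in E)=2\sigma\prod_l\pi_l(x_l),$$

where $\pi_l$ is the probability that coordinate $l$ stays in its interval. We have $\pi_l\ge1/3$ and $\mathbb E[1-\pi_l(X_l)]\le1/d$. Since $\pi^{-2}\le1+12(1-\pi)$ on $[1/3,1]$, independence gives $\mathbb E\,m(X)^{-2}\le Cd^2/s^2$.

Layer $(j,i)$ is a disjoint union of boxes with $s\ge c2^{-j}/d$. The mean of $m^{-p}$ over it is therefore at most $Cd^42^{jp}$, and it contributes at most $Cd^4/n$ to $\int m^{-p}\,d\mu$. There are $2nL$ layers. The rooms contribute at most $Cd^2$, and by (8) the slab contributes at most 1. Thus $\mathcal M_p\le Cd^6$. Part (ii) follows because (8) gives $R/m\le2^{7d}$.

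*The Poincaré inequality.* We construct a random path in $S_\xi$ that changes one coordinate at a time. Start at a uniform point $O$ of the first room. Resample its coordinates in turn, obtaining a uniform point independent of $O$, and then move along the axis to the first door.

In layer $(j,i)$, call coordinate $i$ *free*, with dyadic *cells* of length $2^{1-j}$. In the slab, all $n$ transverse coordinates are free, with cells of length $2^{-L}$. Cross each of these prisms as follows.

1. Resample the axial coordinate uniformly across the prism.
2. Resample each free coordinate uniformly in its current cell.
3. Resample each free coordinate uniformly in the part of that cell allowed by the exit door.
4. Move along the axis to the exit door.

The relevant factors of both doors have equal measure in all cells. By induction, the path is uniform on each door, and it is uniform in the prism after step 2. In the last room, perform step 1 only. The whole path has at most $Cd^2$ moves.

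Consider a move within an interval of length $\ell$, in a prism of thickness $h$ whose doors have area at least $a$. By Hölder's inequality, the $p$th power of the increment of $g$ is at most $\ell^p$ times the average of $|\nabla g|^p$ over that interval. A uniform point of this random interval has density at most $1/(ah)$ and lies in $S_\xi$. The increment therefore has $L^p$ norm at most

$$\ell\,(V/ah)^{1/p}\,\|\nabla g\|_{L^p(\mu)}.$$

The parameters are as follows.

| Prism | $\ell$ at most | $ah$ at least |
|---|---|---|
| room | $1$ | $2^{-n}$ |
| layer $(j,i)$ | $2^{1-j}$ | $2^{-n-jp}/n$ |
| slab | $2^{-L}$ | $2^{-n-Lp}$ |

In every case $\ell(V/ah)^{1/p}\le Cd$. Summing over the moves, a uniform point $Y$ of any prism, independent of $O$, satisfies

$$\|g(Y)-g(O)\|_p\le Cd^3\|\nabla g\|_{L^p(\mu)}.$$

By Jensen's inequality, we may replace $g(O)$ by the constant $\mathbb Eg(O)$. Average the $p$th powers over the prisms, and then replace the constant by $\mu(g)$ at the cost of a factor 2. This proves (7).

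*Membership tests.* Let $S_\xi^+$ be the part of $S_\xi$ beyond the slab. The two towers have equal volume, so $0.49\le\mu(S_\xi^+)\le1/2$. The rest of the region does not depend on $\xi$, and the uniform distribution on it is our 2-warm start.

A given point beyond the slab belongs to $S_\xi$ for at most two patterns, because membership determines all bits but at most one. Choose $\xi$ uniformly, and run an algorithm that makes at most $T$ tests, answering every test beyond the slab negatively. This run is independent of $\xi$, and it agrees with the true run unless one of its test points lies in $S_\xi^+$.

Counting the output as one more point, the true output lies in $S_\xi^+$ with probability at most $2(T+1)2^{-n}\le1/8$. The same bound holds for some fixed $\xi$, and $0.49-1/8>1/3$. □

With cap $J=1$, Corollary 3.10 bounds the number of membership tests by a polynomial whose degree in $\mathcal M_q$ is $2(p+1)/(q-p)$. By Theorem 4.1, no algorithm whose cost is polynomial in the other parameters can have degree below $1/(7(q-p))$. Thus, for $1\le p\le2$, hit-and-run attains the optimal degree up to a constant factor.

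## 5. CONCLUSION

The length of the line set governs the number of iterations of hit-and-run as well as the cost of each one. From a warm start, and with a margin between the region and the box, there are exactly two obstructions to a polynomial cost for hit-and-run on a box. One is a substantial part of the region on which the mean chord is small. The other is a separating surface of small area under the weight $m^2$. An $L^p$ Poincaré inequality and a moment of $1/m$ of order greater than $p$ exclude both. For $1\le p\le2$, the moment of order $p$ is insufficient for any algorithm.

We have not optimized the polynomial degrees, and we have not proved a converse for the accelerated algorithm, which may be fast on a larger class of regions.
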